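# About the complexity of minimum mean cycle-canceling: a short proof with a repaired Tighten step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the capacitated minimum cost flow problem with $n$ nodes, $m$ arcs and real costs. A single concave function shows that the minimum mean cycle-canceling algorithm performs at most $mn$ phases and $m^2n$ iterations. The same function gives a short proof of the bounds that Gauthier, Desrosiers and Lübbecke state for Cancel-and-Tighten, namely $O(mn)$ phases and $O(m^2n\log n)$ time, provided that the Tighten step uses Bellman–Ford sweeps as described here.

Their version does need a repair. With any of their three level updates alone, the number of phases is unbounded on a triangle. If tight prices are also installed every $n$ phases, it can still be of order $mn\log n$.

*Keywords:* Minimum cost flow; Minimum mean cycle; Cancel-and-Tighten; Strongly polynomial algorithm

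## 1. Introduction

The *minimum mean cycle-canceling* algorithm (MMCC) solves the capacitated minimum cost flow problem on a network with $n$ nodes and $m$ arcs. Goldberg and Tarjan [6] introduce it together with a faster variant, *Cancel-and-Tighten*, which runs in $O(m^2n\log^2 n)$ time. Radzik and Goldberg [9] prove that MMCC needs $O(mn)$ *phases* of at most $m$ iterations each. Gauthier, Desrosiers and Lübbecke [3, Theorem 6] carry that analysis over to Cancel-and-Tighten and state a running time of $O(m^2n\log n)$ for real costs.

The argument in [3], which follows [9], sorts the arcs by optimal reduced cost. It estimates the number of phases needed to gain a factor $2$, then a factor $n$, and separates the arcs that are fixed quickly from those that are fixed slowly. We replace these steps by one inequality. Let $a_e$ be the absolute optimal reduced cost of arc $e$, and let $-\varepsilon$ be the current minimum cycle mean. Then

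$$\sum_{e}\min\{n,\ a_e/\varepsilon\}$$

grows by at least one in each phase, and it cannot exceed $mn$. Because the sum is concave in $1/\varepsilon$, approximate prices are handled in one more line.

Our Tighten step differs from that of [3]. There, prices are updated from the levels of an acyclic network, and the exact cycle mean is computed only as a stopping test. We show that the theorem is false for that version, under each of the three rules of [3, Proposition 14]. Adding the periodic reset of Goldberg and Tarjan does not restore the $O(mn)$ phase count. We therefore keep the Cancel step and strengthen the Tighten step. Both stated bounds then hold for arbitrary real costs, whether or not the level updates are used as well.

Several ingredients are borrowed. The comparison with optimal potentials and the use of the actual cycle length come from Radzik and Goldberg [9]. For maximum flows, $1/\varepsilon$ is essentially the path length of Edmonds and Karp [2]. Charging $O(\log n)$ scales to each arc goes back to the arc fixing of Tardos [11] and of [6]. Ordered Bellman–Ford sweeps are due to Yen [12], and Goldberg and Radzik [5] order them topologically. Seeking better prices for an unchanged flow is the price refinement of Goldberg [4]. Our contributions are the concave function, the bound on the number of sweeps, and the two examples.

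Section 2 describes the algorithm. Section 3 bounds the number of phases, then their cost, and closes with the examples. Section 4 concludes.

## 2. Minimum mean cycle-canceling algorithm

Let $G=(N,A)$ be a directed graph without loops or isolated nodes, so that $n\le 2m$. Parallel arcs are allowed. For finite real data, the problem is

$$\min \sum_{(i,j)\in A}c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b_i\ \ (i\in N),\qquad \boldsymbol\ell\le \mathbf x\le \mathbf u .$$

As in [3], a feasible flow $\mathbf x^0$ is given, and arithmetic operations and comparisons take unit time. Paths and cycles are directed and simple.

### 2.1. Residual network and optimality conditions

The *residual network* $G(\mathbf x)$ contains $(i,j)$ with cost $d_{ij}=c_{ij}$ if $x_{ij}<u_{ij}$, and $(j,i)$ with cost $d_{ji}=-c_{ij}$ if $x_{ij}>\ell_{ij}$. Node potentials $\boldsymbol\pi$ define reduced costs $\bar d_{ij}=d_{ij}-\pi_i+\pi_j$. The cost $d(W)$ of a cycle $W$ equals its reduced cost. We use two textbook facts [1, Chapters 3 and 9].

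*Optimality.* A feasible flow $\mathbf x$ is optimal if and only if $G(\mathbf x)$ has no negative cycle. This holds if and only if some potentials make all reduced costs in $G(\mathbf x)$ nonnegative.

*Decomposition.* Given feasible flows $\mathbf x$ and $\mathbf x'$, orient each arc on which they differ in the direction of the change from $\mathbf x$ to $\mathbf x'$. These arcs carry a positive circulation. Hence each lies on a cycle of $G(\mathbf x)$ whose reverse is a cycle of $G(\mathbf x')$.

### 2.2. Pricing step

For non-optimal $\mathbf x$, let $-\varepsilon(\mathbf x)$ be the minimum of $d(W)/|W|$ over the cycles of $G(\mathbf x)$. For optimal $\mathbf x$, put $\varepsilon(\mathbf x)=0$.

A *price function* for $\mathbf x$ is a pair $[\boldsymbol\pi,\varepsilon]$ with $\varepsilon>0$ and $\bar d_{ij}\ge-\varepsilon$ throughout $G(\mathbf x)$. Summing around a cycle gives $\varepsilon\ge\varepsilon(\mathbf x)$. The price function is *tight* if equality holds.

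The *pricing step* computes $\varepsilon(\mathbf x)$ and, if it is positive, a minimum mean cycle and a tight price function. It takes $O(mn)$ time, using the algorithm of Karp [7] and a shortest path computation with lengths $d_{ij}+\varepsilon(\mathbf x)$.

### 2.3. Algorithmic process

To *cancel* a cycle is to send flow around it until an arc is saturated. MMCC cancels minimum mean cycles until the flow is optimal.

Given a price function, a residual arc is *admissible* if its reduced cost is negative, and a cycle is admissible if all its arcs are. Canceling an admissible cycle removes an admissible arc and creates only arcs of positive reduced cost. So the price function stays valid, and at most $m$ admissible cycles can be canceled in succession.

**Definition 1.** A *phase* of MMCC fixes a tight price function for the current flow and lasts as long as the selected cycles are admissible. The first selected cycle that is not admissible opens the next phase.

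Under a tight price function, every arc of a minimum mean cycle has reduced cost $-\varepsilon(\mathbf x)$. A phase therefore has between $1$ and $m$ iterations.

## 3. Complexity analysis

We first count phases and then bound the work they require. The proof of the main result ends in Section 3.3.

### 3.1. Optimal reduced costs

For the analysis only, fix an optimal flow $\mathbf x^*$ and potentials $\boldsymbol\pi^*$ whose reduced costs $\bar d^*$ are nonnegative on $G(\mathbf x^*)$. For $e=(i,j)\in A$, put $a_e=|c_{ij}-\pi_i^*+\pi_j^*|$. A negative cycle never uses both directions of an arc, so we may view it as a subset of $A$.

**Proposition 1** (after Radzik and Goldberg [9])**.** *If $\mathbf x$ is not optimal and $W$ is a minimum mean cycle of $G(\mathbf x)$, then*

$$\sum_{e\in W:\ a_e\le n\varepsilon(\mathbf x)}a_e\ \ge\ |W|\,\varepsilon(\mathbf x).\tag{1}$$

**Proof.** Consider an arc of $W$ whose optimal reduced cost is negative, hence equal to $-a_e$. This arc is in $G(\mathbf x)$ but not in $G(\mathbf x^*)$, so it points in the direction of the change from $\mathbf x$ to $\mathbf x^*$. It thus lies on a cycle $C$ of $G(\mathbf x)$ whose reverse is in $G(\mathbf x^*)$. All arcs of $C$ have $\bar d^*\le0$, whence

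$$a_e\le-d(C)\le n\varepsilon(\mathbf x).$$

The sum in (1) therefore includes every arc of $W$ with $\bar d^*<0$. It is thus at least $-d(W)=|W|\,\varepsilon(\mathbf x)$. □

### 3.2. Arbitrary costs: $mn$ phases

For $t\ge0$, define

$$\Phi(t)=\sum_{e\in A}\min\{n,\ a_e t\}.$$

This function is nondecreasing and concave, with values in $[0,mn]$.

**Proposition 2.** *Let $[\boldsymbol\pi,\varepsilon]$ be a price function for a non-optimal flow $\mathbf x$. If some minimum mean cycle $W$ of $G(\mathbf x)$ is not admissible, then*

$$\Phi(1/\varepsilon(\mathbf x))\ge\Phi(1/\varepsilon)+1.$$

**Proof.** One arc of $W$ has nonnegative reduced cost, so $|W|\,\varepsilon(\mathbf x)\le(|W|-1)\,\varepsilon$. The terms of $\Phi$ with $a_e\le n\varepsilon(\mathbf x)$ are linear up to $t=1/\varepsilon(\mathbf x)$. By (1),

$$\Phi\Big(\frac1{\varepsilon(\mathbf x)}\Big)-\Phi\Big(\frac1\varepsilon\Big)\ \ge\ |W|\,\varepsilon(\mathbf x)\Big(\frac1{\varepsilon(\mathbf x)}-\frac1\varepsilon\Big)\ =\ |W|-\frac{|W|\,\varepsilon(\mathbf x)}{\varepsilon}\ \ge\ 1.\qquad\square$$

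**Theorem 1** (Radzik and Goldberg [9], here with explicit constants)**.** *For arbitrary real costs, MMCC performs at most $mn$ phases, hence at most $m^2n$ iterations.*

**Proof.** Unless $\mathbf x^0$ is optimal, (1) gives $\Phi(1/\varepsilon(\mathbf x^0))\ge1$. Proposition 2 applies at the end of every phase but the last. Each of these phases raises $\Phi(1/\varepsilon(\mathbf x))$ by at least one, and $\Phi\le mn$. □

### 3.3. Bottleneck management

Cancel-and-Tighten maintains a flow and a price function, starting for instance from $\boldsymbol\pi=\mathbf 0$ and any positive $\varepsilon\ge\max|c_{ij}|$. Each of its phases has two steps. The *Cancel step* cancels admissible cycles until none is left. The *Tighten step* then finds a price function with a smaller $\varepsilon$.

**Cancel step.** We use the dynamic trees of Sleator and Tarjan [10], which maintain a rooted forest with values on its arcs. In $O(\log n)$ amortized time, one can find a root, link a root to another tree, or cut an arc. In the same time, one can find an arc of minimum value on the path from a node to its root, or add a constant along that path.

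**Proposition 3** (Goldberg and Tarjan [6])**.** *The Cancel step can be performed in $O(m\log n)$ time.*

**Proof.** Work on a copy of the admissible network. Keep a forest of its arcs, initially empty, directed toward the roots and valued by residual capacity. While nodes remain, take a root $v$.

- If no arc leaves $v$, delete $v$ and its entering arcs. They lie on no admissible cycle.
- Otherwise take an arc $(v,w)$. If $w$ is in another tree, link $v$ to $w$.
- If $w$ is in the tree of $v$, cancel the cycle formed by $(v,w)$ and the tree path from $w$ to $v$. Delete the saturated arcs.

The flow on an arc is recorded when the arc is deleted. Each round links or deletes something, and each arc is linked at most once. Hence $O(m)$ tree operations suffice. □

**Trials.** The admissible network is now acyclic. Number the nodes so that all admissible arcs go forward. Backward arcs then have $\bar d_{ij}\ge0$.

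For an integer $1\le k\le n$, *trial $k$* attempts to replace $\varepsilon$ by

$$\lambda_k=\frac{\varepsilon}{1+k/n}.$$

Give each residual arc the length $w_{ij}=\bar d_{ij}+\lambda_k$, set all labels $p_i$ to $0$, and make $k$ Bellman–Ford sweeps. A sweep visits the nodes $i$ in increasing order and sets $p_j\leftarrow\min\{p_j,\ p_i+w_{ij}\}$ for every residual arc $(i,j)$.

The trial *succeeds* if afterwards $p_j\le p_i+w_{ij}$ on all residual arcs, that is, if $[\boldsymbol\pi-\mathbf p,\lambda_k]$ is a price function. It takes $O(km)$ time.

**Proposition 4.** *Trial $k$ succeeds if and only if $\varepsilon(\mathbf x)\le\lambda_k$. Trial $1$ always succeeds.*

**Proof.** A path or cycle with $q\le n$ arcs, $\beta$ of them backward, has length at least

$$\beta\varepsilon-q(\varepsilon-\lambda_k)\ \ge\ \beta\varepsilon-k\lambda_k\ >\ (\beta-k)\,\varepsilon,\tag{2}$$

because $n(\varepsilon-\lambda_k)=k\lambda_k$.

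Suppose that $\varepsilon(\mathbf x)\le\lambda_k$, so that no cycle has negative length. Among all walks ending at a node $j$, some path, possibly empty, is then shortest. Its length is at most $0$, so by (2) it has fewer than $k$ backward arcs. Each sweep processes a whole run of forward arcs of this path, together with the backward arc that follows. After $k$ sweeps, every $p_j$ thus equals the length of a shortest walk ending at $j$, and the trial succeeds.

The converse holds because a successful trial yields a price function. Finally, every cycle has $\beta\ge1$, so (2) shows that $\varepsilon(\mathbf x)\le\lambda_1$. □

**Tighten step.** Run the trials $1,2,4,\dots$ not exceeding $n$, stopping at the first failure. Let $k$ be the last successful one.

1. If trial $2k$ failed, adopt the price function of trial $k$.
2. If no trial failed, run the pricing step. Stop if $\mathbf x$ is optimal, and otherwise adopt a tight price function.

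One may also compute any other price function in $O(m)$ time, such as an update from [3], and keep whichever has the smaller $\varepsilon$.

The step takes $O(km)$ time, since $k>n/2$ in case 2. If $\mathbf x$ is optimal, all trials succeed and the algorithm stops. Otherwise the new value $\varepsilon'$ satisfies

$$\frac{\varepsilon}{\varepsilon'}\ \ge\ 1+\frac kn\ \ge\ 2^{k/n}\qquad\text{and}\qquad\frac1{\varepsilon'}\ \ge\ \frac12\Big(\frac1\varepsilon+\frac1{\varepsilon(\mathbf x)}\Big).\tag{3}$$

The first part holds because $\varepsilon'\le\lambda_k$ and $k\le n$. The second is clear in case 2. In case 1, it holds because $1/\lambda_k$ is the midpoint of $1/\varepsilon$ and $1/\lambda_{2k}$, and the failed trial gives $1/\lambda_{2k}>1/\varepsilon(\mathbf x)$.

**Theorem 2.** *For arbitrary real costs, Cancel-and-Tighten with the above Tighten step finds an optimal flow in at most $2mn+1$ phases and $O(m^2n\log n)$ time.*

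**Proof.** Consider a phase whose Cancel step ends with a non-optimal flow $\mathbf x$. No cycle is admissible, so concavity, (3) and Proposition 2 give

$$\Phi(1/\varepsilon')\ \ge\ \tfrac12\Phi(1/\varepsilon)+\tfrac12\Phi(1/\varepsilon(\mathbf x))\ \ge\ \Phi(1/\varepsilon)+\tfrac12 .$$

There are thus at most $2mn$ such phases, followed by a final one. By Proposition 3, the Cancel steps take $O(m^2n\log n)$ time in all.

It remains to bound the sum of the numbers $k$. The largest term in (1) provides an arc $e$ with $\varepsilon(\mathbf x)\le a_e\le n\varepsilon(\mathbf x)$. Charge the phase to $e$. By (3) we have $\varepsilon(\mathbf x)\le\varepsilon'\le2\varepsilon(\mathbf x)$, so

$$a_e/n\ \le\ \varepsilon'\ \le\ 2a_e .$$

The value $\varepsilon$ never increases. After the first phase charged to $e$, the others charged to $e$ therefore divide it by at most $2n$ altogether. Each divides it by at least $2^{k/n}$, so the numbers $k$ charged to $e$ sum to at most $n+n\log_2(2n)$.

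Summing over the arcs and adding the final phase gives $\sum k=O(mn\log n)$. The Tighten steps thus also take $O(m^2n\log n)$ time. □

### 3.4. Summary and observations

Table 1 collects the bounds. The rest of this section explains why the Tighten step was changed, and is not used in the proofs above.

**Table 1.** Bounds for real costs.

| Algorithm | Phases | Time |
|---|---|---|
| MMCC | at most $mn$ | $O(m^3n^2)$ |
| Cancel-and-Tighten of Section 3.3 | at most $2mn+1$ | $O(m^2n\log n)$ |
| Level updates alone | unbounded (Proposition 5) | unbounded |
| Level updates with a reset every $n$ phases | $O(mn\log n)$ [6], attained (Proposition 6) | $O(m^2n\log^2n)$ [6] |

**Level updates.** After the Cancel step, let the level $L_i$ be the largest number of arcs on an admissible path ending at $i$. The updates of [3, Proposition 14] add $L_i\,\varepsilon/(L+1)$ to $\pi_i$ and take the smallest valid $\varepsilon$. The three rules choose $L$ as $n-1$, as $\max_iL_i$, or as the maximum of $L_i-L_j$ over residual arcs $(i,j)$.

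An admissible arc gains at least $\varepsilon/(L+1)$ in reduced cost, and any other arc loses at most $L\varepsilon/(L+1)$. So if some arc of reduced cost $-\varepsilon$ joins consecutive levels, the new value is exactly $\varepsilon'=L\varepsilon/(L+1)$, and that arc has reduced cost $-\varepsilon'$.

**Proposition 5.** *If the pricing step serves only as a stopping test, each of the three level updates needs an unbounded number of phases on networks with $n=m=3$.*

**Proof.** Take a directed triangle with unit capacities and costs $-1,-1,2-\delta$, where $0<\delta<1$. Start from the zero flow, which is not optimal, with $\boldsymbol\pi=\mathbf 0$ and $\varepsilon=1$ as prescribed in [3]. All three rules give $L=2$. After $h$ phases, $\varepsilon=(2/3)^h$ and the reduced costs are $-\varepsilon,-\varepsilon,2\varepsilon-\delta$. Nothing is canceled until $2(2/3)^h<\delta$, and $\delta$ is arbitrarily small. □

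The step that fails in the proof of [3, Theorem 6] bounds $(L+1)\varepsilon$ by a sum of optimal reduced costs. Such a bound holds for the mean of a cycle, as in (1). But $L$ measures a path, whose reduced cost depends on the potentials.

**Resets.** Goldberg and Tarjan periodically install a tight price function [6]; see also [8, Section 3.1]. This makes the algorithm strongly polynomial, but it does not give $O(mn)$ phases.

**Proposition 6.** *Suppose that a tight price function is installed at the start and after every $n$ phases, and that one of the three level updates is used otherwise. There are arbitrarily large networks, with parallel arcs and $m<3n$, on which some choice of the tight price functions leads to $\Omega(mn\log n)$ phases.*

**Proof.** Let $n=2\cdot5^K$, with nodes $1,\dots,n-1$ and $s$. The arcs are the following.

- The *line* arcs $(i,i+1)$ have cost $0$, initial flow $1$, and capacities too large to be reached.
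- The *return* arc $(n-1,1)$ and the *connectors* $(s,v_r)$, where $v_r=n+1-5^r$ for $1\le r\le K$, have cost $0$ and capacity $1$.
- The arcs $f_1,\dots,f_n$ have capacity $K$ and costs $-\gamma_j$, where $\gamma_j=(100n)^{-j}$. Arc $f_j$ is $(n-1,s)$ for odd $j$ and $(s,1)$ for even $j$.

Arcs off the line start empty, and the supplies match this flow.

We exhibit a run in stages $j=1,\dots,n$, each starting at a reset. Stage $j$ fills $f_j$ by canceling $K$ cycles, each made of $f_j$, part of the line and a connector. An odd stage fills the connectors in the order $r=1,\dots,K$, along cycles with $5^r$ arcs. An even stage empties them in the opposite order, along cycles with $v_r+1$ arcs. In both cases the cycle sizes increase and lie between $5$ and $n-3$.

*While $f_j$ is not full.* Call the potentials *aligned* if $f_j$ and the line arcs, which form a Hamiltonian path, all have reduced cost $-\varepsilon$. Let the next cycle of the stage have $q$ arcs, and let $\gamma_j/q\le\varepsilon\le\gamma_j/5$. Under aligned potentials, the connector of a pending cycle with $q'$ arcs has reduced cost

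$$(q'-1)\,\varepsilon-\gamma_j\ \ge\ -\varepsilon.\tag{4}$$

All other residual arcs off the path have positive reduced cost:

- For $f_i$ with $i>j$, it is $\gamma_j-\gamma_i-\varepsilon$ or $(n-1)\varepsilon-\gamma_j-\gamma_i$.
- For the reverse of $f_i$ with $i<j$, the cost $\gamma_i$ exceeds every potential difference.
- For reversed path arcs it is $\varepsilon$, and for the return arc it is $(n-2)\varepsilon$.
- For the reverse of a connector arc already used in this stage, it was positive when the arc appeared, and it grows as $\varepsilon$ falls.

So the aligned potentials with $\varepsilon=\gamma_j/q$ are tight, and we choose them at each reset. Only pending cycles can be admissible, and by (4) they become so in the stated order. Levels are consecutive along the path, so the updates preserve alignment. The line and the return arc give $L\ge n-2$ under all three rules. Between resets, $\varepsilon$ therefore keeps at least the fraction $(1-\frac1{n-1})^n>\frac14$ of its value.

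*From the saturation of $f_j$ to the next reset.* We check by induction that the line arcs keep reduced cost $-\varepsilon$, that $L\ge n-2$, and that nothing is canceled. These properties give $\varepsilon>\gamma_j/(4n)$, so every residual cycle costs at least $-2\gamma_{j+1}>-\varepsilon$. An admissible cycle can therefore use no line arc. Nor can it use a reversed line arc or the return arc. The remaining cycles have two arcs and positive cost, so nothing is canceled.

The neighbors of $s$ are at least two apart on the line, so a detour through $s$ never lengthens an admissible path. Levels thus remain consecutive along the line, which completes the induction.

*Counting.* In an odd stage, a reset sets $\varepsilon=\gamma_j/5^r$, and connector $r$ is filled. Until the next reset we have $\varepsilon>\gamma_j/(4\cdot5^r)$, so (4) stays positive for $q'\ge5^{r+1}$. Each of the $n/2$ odd stages therefore lasts $Kn$ phases. The total is at least $Kn^2/2=\Omega(mn\log n)$. □

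## 4. Conclusion

One bounded concave function counts the phases of MMCC, and those of Cancel-and-Tighten whenever the Tighten step covers half the distance from $1/\varepsilon$ to $1/\varepsilon(\mathbf x)$. Ordered sweeps achieve this in $O(m^2n\log n)$ total time, which matches the bound for the Cancel steps.

Proposition 6 concerns the number of phases only. We do not decide whether level updates with periodic resets could also reach $O(m^2n\log n)$ time through a finer analysis of the Cancel step.
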